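# The Minimal Length of Uniform FIR Filter Banks with Flat Composite Response and Flat Power Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—A flat composite response restores the input of a filter bank, but it does not conserve energy. We ask how long FIR filters must be if their responses and their squared magnitudes must both sum to one. Fix $N\ge3$ uniform complex channels and a transition half-width $\alpha<\pi/N$, and let the stopband level be $e^{-T}$. Either requirement alone can be met with $O(T)$ taps. We prove that, as $T\to\infty$, the minimal length for both together is $\frac{2}{\pi\alpha}T\ln T+O(T\sqrt{\ln T})$. Hence the best stopband level at length $M$ is $\exp[-(\pi\alpha/2+o(1))M/\ln M]$, and exponential decay is lost.**

The problem is not convex, yet frequency translates of one real prototype attain the leading term. They do so with a reconstruction delay of $o(M)$. If the delay must lie at the center of the impulse response, the minimal length asymptotically doubles.

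When the delay is free and the power response has a tolerance $\eta<1$, the same formula holds with the leading $T$ replaced by $\min\{T,\ln(1/\eta)\}$. This version also covers $N=2$, provided that $\eta\ge e^{-T}$.

## I. Introduction

Dembo and Malah [1] studied uniform FIR filter banks whose responses have a prescribed sum. Their motivating application is speech analysis, where a flat sum is meant to give every signal component its due weight. They proved that the optimum is attained by translates of a single prototype and, for symmetric specifications, that this prototype can have zero phase.

A speech analyzer, however, usually measures the *energies* of the channel outputs. In a selective zero-phase bank with flat sum, two adjacent responses are both close to $1/2$ at their crossover. A tone at that frequency is therefore recorded with about half of its power. This suggests adding a second composite specification: the squared magnitudes should also sum to one. We determine what this costs in filter length.

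Banks with both properties are called doubly complementary. Recursive ones are built from all-pass sections [2], [3]. For FIR filters, the closest earlier work concerns existence. For a bank generated by one prototype, the two conditions are the interpolation and orthogonality conditions of wavelet theory. Xia and Zhang [4] showed that for two bands, Haar's is the only compactly supported scaling function with both properties. Bi, Dai, and Sun [5] constructed examples for three or more bands.

The decay of the error with the length is known precisely for unconstrained min–max filters, where it is exponential [6], [7]. Polynomial approximation of lossless systems is studied in [8], [9], which give density results and rates under finite smoothness. We know of no earlier result on the optimal attenuation of doubly complementary FIR banks.

The answer differs from the usual order estimates. In a transition band, the difference of the two active filters must be almost all-pass. It then has an analytic logarithm in a strip, which limits how fast its phase can settle. The relevant fact, that a bounded analytic function in a strip decays at most double exponentially, is classical. It also underlies the $n/\ln n$ exponents of double exponential quadrature [10]. Most of our work goes into attaining the resulting bound with an FIR bank that satisfies both identities exactly.

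Section II states the problem and the main theorems. Section III gives the lower bound. Section IV constructs banks with a tolerance on the power response, and Section V removes the tolerance. Section VI concludes, and the proofs are collected in the Appendix.

## II. The Minimal Length of Doubly Complementary Banks

### A. The Design Problem

A) The bank has $N\ge2$ filters, indexed modulo $N$, with complex coefficients and responses

$$H_j(\theta)=\sum_{k=-L_1}^{L_2}a_{jk}z^k,\qquad z=e^{i\theta},\quad L_1,L_2\ge0 .$$

The length is $M=L_1+L_2+1$. We take $z$ as the unit delay, so the causal version of the bank has reconstruction delay $L_1$. In [1], $L_1=L_2$.

B) The nominal band of $H_j$ is $I_j=[2\pi j/N,\,2\pi(j+1)/N]$. For a fixed $0<\alpha<\pi/N$, and with distances taken modulo $2\pi$, we require

$$|H_j(\theta)|\le\delta\quad\text{if }\operatorname{dist}(\theta,I_j)\ge\alpha. \tag{1}$$

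C) The composite response is flat:

$$\sum_j H_j(\theta)=1 . \tag{2}$$

By (1) and (2), the passband error is at most $(N-1)\delta$.

D) The power response is flat within a tolerance $0\le\eta<1$:

$$\Big|\sum_j|H_j(\theta)|^2-1\Big|\le\eta\quad\text{for all real }\theta. \tag{3}$$

*Definition:* $M(\delta,\eta)$ is the least length of a bank satisfying (1)–(3). Following [1], a bank is a prototype translated filter bank (PTFB) if $H_j(\theta)=H_o(\theta-(2j+1)\pi/N)$ for some low-pass prototype $H_o$. The prototype is *real* if its coefficients are real.

Throughout, $N$ and $\alpha$ are fixed and $\delta\to0$. We write

$$T=\ln\frac1\delta,\qquad U=\ln\frac1{\max(\delta,\eta)},\qquad s=\frac1{\sqrt{\ln T}},\qquad c_\alpha=\frac2{\pi\alpha}.$$

Implied constants, and constants denoted by $C$, depend only on $N$ and $\alpha$. For complex $\theta=x+iy$ we put $f^*(\theta)=\overline{f(\bar\theta)}$. Periodic functions of $\theta$ are also regarded as functions of $z$.

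### B. The Optimal Length and Delay

*Theorem 1:* Let $N\ge3$ and $0\le\eta<1$, or let $N=2$ and $\delta\le\eta<1$. Then, uniformly in $\eta$,

$$M(\delta,\eta)=c_\alpha\,U\ln T+O\big(T\sqrt{\ln T}\big). \tag{4}$$

A length of this form is attained by a PTFB with a real prototype and with delay $L_1=O(T\sqrt{\ln T})$.

*Theorem 2:* Let $N\ge3$ and $0\le\eta\le\delta^2$. There is a constant $C$ such that the following hold for all small $\delta$.

a) No bank satisfies (1)–(3) with $\max(L_1,L_2)\le c_\alpha T\ln T-CT\sqrt{\ln T}$.

b) A PTFB with a real prototype satisfies (1)–(3), even with $\eta=0$, whenever

$$\max(L_1,L_2)\ge c_\alpha T\ln T+CT\sqrt{\ln T},\qquad \min(L_1,L_2)\ge CT\sqrt{\ln T}.$$

In particular, the least length with $L_1=L_2$ is $2c_\alpha T\ln T+O(T\sqrt{\ln T})$.

Inverting (4) for $\eta=\delta$ and for $\eta=0$ gives the following.

*Corollary 1:* For $N\ge2$, the best value of $\max(\delta,\eta)$ at length $M$ is

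$$\exp\Big[-\Big(\frac{\pi\alpha}2+o(1)\Big)\frac M{\ln M}\Big].$$

For $N\ge3$, the same expression gives the best $\delta$ subject to $\eta=0$.

*Remarks:*

1) Each composite specification alone costs only $O(T)$ taps. Smooth the indicator of $I_0$ with the kernel $W$ of Section IV, built with $\alpha$ in place of $s$. This gives a nonnegative filter of length $O(T)$ whose translates sum to one and whose stopband level is at most $\delta^2$. Its spectral factor gives a bank satisfying (1) and (3) with $\eta=0$.

2) For $N=2$, $\eta=0$, and small $\delta$ there is no solution. Indeed, $H_1-H_0$ would be a trigonometric polynomial of modulus one, hence a monomial.

3) The averaging argument of [1] requires convexity, which (3) lacks. Theorem 1 shows that prototype translation nevertheless remains optimal to leading order. Zero phase, by contrast, forces $\eta\ge\frac12-O(\delta)$.

4) Theorem 1 also holds if (1) bounds the mean square norm on the stopband. Videnskii's Markov inequality on an arc [11] bounds the maximum on the stopband by $CM$ times this norm. For $M\le T^2$, this changes $T$ and $U$ by only $O(\ln T)$.

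## III. A Lower Bound for Arbitrary Banks

*Proposition 1:* For $N\ge2$, every bank satisfying (1)–(3) has

$$M\ge c_\alpha U\ln T-O(T/s).$$

If $\eta\le\delta^2$, then also

$$\max(L_1,L_2)\ge c_\alpha T\ln T-O(T/s).$$

The proof is in the Appendix. It examines one crossover and assumes no symmetry of the bank. The difference of the two adjacent filters has no zeros within a distance of about $U/M$ from the transition band. Its logarithm can settle to within $e^{-T}$ over a distance $\alpha$ only if $e^{\pi\alpha M/(2U)}$ is at least about $T$.

## IV. Banks with a Tolerance on the Power Response

### A. An All-Pass Step with Short Delay

Put $\epsilon=e^{-3T}$, $d=\lceil30T/s\rceil$, and $m=\lceil5/s\rceil$. Define

$$K(\theta)=\Big(\frac1{2m+1}\sum_{|k|\le m}z^k\Big)^{\lfloor d/m\rfloor}.$$

This polynomial has degree at most $d$, and its coefficients $\hat K(k)$ are nonnegative and sum to one. For $s\le|\theta|\le\pi$ the expression in parentheses has modulus at most $\pi/10<1/e$, so $|K|\le e^{-4T}$ there.

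For an interval $J$ of integers, let $\Pi_J$ multiply the $k$th Fourier coefficient by $(1_J*\hat K)(k)$. This multiplier lies in $[0,1]$. It is one when $[k-d,k+d]\subset J$, and zero when $[k-d,k+d]$ misses $J$.

The all-pass filter is constructed in three steps.

a) Put $\kappa=\ln(8T)/(\alpha-4s)$. Let $g$ be the probability density on $\mathbb R$ proportional to $\exp(-\cosh\kappa\theta)$. Let $q$ be $2\pi$-periodic, equal to $1$ on $(0,\pi)$ and to $0$ on $(-\pi,0)$. Set

$$E_0=\exp\big(\tfrac{i\pi}2\,g*q\big).$$

b) Set

$$E=\Pi_{[-2d,2d]}E_0,\qquad F=\Pi_{[-5d,\infty)}(1/E^*),\qquad \psi=1-E^*F.$$

c) Set

$$B=\frac{EF}{1-\psi^*}=\frac E{E^*}\cdot\frac{1-\psi}{1-\psi^*}. \tag{5}$$

The second form shows that $B$ is all-pass. The first will show that it is causal after a short delay. Let $h=(1-3s)\pi/(2\kappa)$. Then

$$1/h=c_\alpha(1+O(s))\ln T,\qquad dh=O(sT). \tag{6}$$

*Lemma 1:* For large $T$, the function $B$ has the following properties.

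a) $|B|=1$ for real $\theta$, and the Fourier coefficients of $B$ are purely imaginary.

b) $z^{9d}B$ is analytic in $|z|\le e^h$, and $|B|\le e^{C/s}$ for $|y|\le h$.

c) $B=-\operatorname{sgn}\theta+O(\epsilon)$ for $\alpha-2s\le|\theta|\le\pi/2$.

### B. The Prototype

Let $W$ be $K^2$ normalized to unit mass on the circle. It has degree at most $2d$. The mean of $K^2$ is at least $1/(2d+1)$, so the mass of $W$ outside $[-s,s]$ is at most $\epsilon$. Extending functions periodically from $(-\pi,\pi]$, put

$$\chi=W*1_{[-\alpha+s,\,\alpha-s]},\qquad A_0=-W*\operatorname{sgn}.$$

For a periodic function $A$, define

$$G=\tfrac12\chi\,(A_0-A),\qquad H(\theta)=(W*1_{I_0})(\theta)+G(\theta)-G(\theta-2\pi/N). \tag{7}$$

The filters are $H_j(\theta)=H(\theta-2\pi j/N)$, and the prototype is $H_o(\theta)=H(\theta+\pi/N)$.

*Lemma 2:* Suppose that $|A|\le2$ on the real axis and that $A$ has purely imaginary Fourier coefficients. Then $H_o$ is real, (2) holds, the stopband level is $O(\epsilon)$, and

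$$\sum_j|H_j|^2=1+O(\|A-B\|_\infty+\epsilon).$$

Taking for $A$ a truncation of $B$ gives the first upper bound.

*Proposition 2:* Let $N\ge2$ and $\delta\le\eta<1$. For small $\delta$, some PTFB with a real prototype satisfies (1)–(3) with

$$L_1=O(T/s),\qquad L_2\le c_\alpha U\ln T+O(T/s).$$

## V. Banks with an Exactly Flat Power Response

Let $N\ge3$ and take $A=B$ in (7). By (2), the prototype can be written as

$$H_o=\frac1N+\frac{\sqrt{N-1}}N\sum_{r=1}^{N-1}z^r\,v_r(\zeta),\qquad\zeta=z^N. \tag{8}$$

Conversely, every prototype of this form gives a bank satisfying (2). Its power response is

$$\frac1N+\frac{N-1}N|v|^2,\qquad v=(v_1,\dots,v_{N-1})^{\mathsf T}.$$

We therefore need a Laurent polynomial vector of norm exactly one that is close to $v$ on the unit circle.

Put $D=12d$. By Lemmas 1 and 2 and (6), $v$ has real coefficients, $\zeta^Dv$ is analytic in $|\zeta|\le e^{Nh}$, and

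$$|v|\le e^{O(sT)}\ \text{ for }e^{-Nh}\le|\zeta|\le e^{Nh},\qquad |v|^2=1+O(\epsilon)\ \text{ for }|\zeta|=1. \tag{9}$$

Below, $H^\infty$ and $H^2$ are the Hardy spaces of the unit disk, and $\|\cdot\|_2$ uses normalized measure on the circle. For a column $v$, the function $v^*$ is a row.

The first lemma reduces the quadratic requirement to a linear one. Its proof uses the wandering subspace argument of Beurling, Lax, and Halmos [12], which also underlies the factorization of polynomial loops [13].

*Lemma 3:* Let $D_1,D_2\ge0$. Let a column $v\in\zeta^{-D_1}H^\infty$ and a row $w\in\zeta^{-D_2}H^\infty$ satisfy $wv=1$. Then there is a Laurent polynomial column $P$, with powers in $[-D_1,D_2]$ and constant norm on the unit circle, such that

$$\|P-v\|_2\le\|w-v^*\|_2.$$

If $v$ has real coefficients, so does $P$.

The second lemma truncates a row while keeping an exact left inverse. It uses the antisymmetric matrices familiar from proofs of the corona theorem [14].

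*Lemma 4:* Let a column $v\in\zeta^{-D_1}H^\infty$ and a row $b\in\zeta^{-D_2}H^\infty$ satisfy $bv=1$. Let $u$ be a row analytic in $e^{-Y}\le|\zeta|\le1$, and suppose that $|u||b|\le\Gamma$ on $|\zeta|=e^{-Y}$. For each integer $\ell\ge0$ there is a row $w\in\zeta^{-\max(D_2,\,\ell+D_1)}H^\infty$ with $wv=1$ and

$$\big|w-u-(1-uv)b\big|\le\frac{2\Gamma e^{-Y\ell}}{Y}\,|v|\quad\text{a.e. on }|\zeta|=1 .$$

To obtain the sharp constant, we need a left inverse that has both small norm and a pole of low order. This is where $N\ge3$ enters.

*Lemma 5:* Let $v$ be given by (8). For large $T$, there are real vectors $\gamma_0,\gamma_1$ with entries in $[-\epsilon,\epsilon]$ such that

$$\tilde v=v-\zeta^{-D}(\gamma_0+\gamma_1\zeta)$$

has a left inverse $b\in\zeta^{-O(d)}H^\infty$ with $|b|=O(1)$ a.e. on the unit circle.

The design now has three steps.

a) Perturb $v$ and find $b$ by Lemma 5.

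b) Truncate $\tilde v^*$ by Lemma 4.

c) Apply Lemma 3, normalize $P$, and substitute it for $v$ in (8).

*Proposition 3:* Let $N\ge3$. For small $\delta$, some PTFB with a real prototype satisfies (1)–(3) with $\eta=0$ and

$$L_1=O(T/s),\qquad L_2\le c_\alpha T\ln T+O(T/s).$$

## VI. Conclusions

For three or more uniform channels, an FIR bank can restore its input and conserve its energy exactly, with arbitrarily high stopband attenuation. The price is a factor of order $\ln\ln(1/\delta)$ in length. The leading constant depends only on the transition width. Prototype translation, and with it the FFT implementation, costs nothing to leading order, whereas a centered delay costs a factor of two.

These results are asymptotic. The extra factor grows slowly and the constants in the error terms have not been optimized, so (4) is not a design formula for short filters. We have not determined the second term of (4), nor whether a PTFB is exactly optimal at each finite length.

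## Appendix

*Proof of Proposition 1:* For the first claim put $L=M$. For the second put $L=\max(L_1,L_2)$, and note that $U=T$ in that case. We may assume that $U\ge sT$ and $L\le T^2$, since otherwise there is nothing to prove. Put

$$\Lambda=L+T/s,\qquad t=(1-s)U/\Lambda .$$

Then $s/(4T)\le t\le s$, and $e^{\Lambda t-U}=e^{-sU}=o(1)$.

We use the following growth bound. Let $p$ be a trigonometric polynomial of degree at most $L$, with $|p|\le C$ on $\mathbb R$ and $|p|\le C\delta$ on $[x-s,x+s]$. Then

$$|p(x+iy)|\le C\delta e^{\Lambda|y|}. \tag{10}$$

To see this, apply the two-constants theorem to $pe^{\pm iL\theta}$ in the upper or lower half-plane. The complement of the interval has harmonic measure $\frac2\pi\arctan(|y|/s)\le|y|/s$ at $x+iy$.

Let $R$ be the rectangle $|x|\le\alpha+2s$, $|y|\le t$. By (3), all $|H_j|\le2$ on $\mathbb R$. For $j\not\equiv0,-1$, the stopband of $H_j$ contains $[-\alpha-3s,\alpha+3s]$. By (10), these $H_j$ and $H_j^*$ are $o(1)$ in $R$.

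The polynomial $\sum H_jH_j^*-1$ has degree at most $M-1$, so its modulus is at most $\eta e^{(M-1)|y|}$. In $R$ this is at most $e^{Lt-U}$ in the first case and $e^{2(Lt-U)}$ in the second. Both bounds are $o(1)$.

Put $V=H_{-1}-H_0$ and $S=H_{-1}+H_0$. By (2), $S$ and $S^*$ are $1+o(1)$ in $R$. Hence

$$VV^*=2\big(H_0H_0^*+H_{-1}H_{-1}^*\big)-SS^*=1+o(1)\quad\text{in }R.$$

Also $|V|,|V^*|\le4e^{Lt}\le4e^T$. So $f=\log V$ has an analytic branch in $R$, with $|\operatorname{Re}f|\le2T$.

Put $a=\alpha+s$ and $t'=(1-s)t$, and let $R'$ be the rectangle $|x|\le a$, $|y|\le t'$. Its distance from the boundary of $R$ is at least $st$. The gradient estimate for harmonic functions gives $|f'|\le CT/(st)$ in $R'$. The oscillation of $f$ on $R'$ is therefore at most $T^3/2$.

By (1) and (2), $V=\mp1+O(\delta)$ on $\pm[\alpha,\alpha+2s]$. By (10), on the sides $x=\pm a$ of $R'$ we have

$$|f-c_\pm|\le C\delta e^{\Lambda|y|},\qquad c_-\in2\pi i\mathbb Z,\quad c_+\in\pi i+2\pi i\mathbb Z.$$

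One of $|f(0)-c_\pm|$ is at least $\pi/2$. The two cases are symmetric, so suppose that this holds for $c_+$.

The function $\phi=\ln(|f-c_+|/T^3)$ is subharmonic and nonpositive in $R'$. Put $\lambda=\pi/(2t')$. Since $\Lambda t'\le T$, on the side $x=a$ we have

$$\phi\le\Lambda|y|-T\le-T\Big(1-\frac{|y|}{t'}\Big)\le-\frac{2T}\pi\cos\lambda y .$$

The maximum principle gives

$$\phi(x+iy)\le-\frac{2T}\pi\,\frac{\sinh\lambda(x+a)}{\sinh2\lambda a}\,\cos\lambda y\quad\text{in }R'.$$

At the origin, this yields $-3\ln T\le-T/(\pi\cosh\lambda a)$. Hence $\lambda a\ge(1-s)\ln T$ for large $T$. Since

$$\lambda a=\frac{\pi(\alpha+s)\Lambda}{2(1-s)^2U},$$

we obtain $\Lambda\ge c_\alpha(1-O(s))U\ln T$. Subtracting $T/s$ proves both claims. ■

*Proof of Lemma 1:* Put $h_k=(1-ks)\pi/(2\kappa)$, so that $h=h_3$. For $|y|\le h_1$ we have $\cos\kappa y\ge s$, and hence

$$\int_{\mathbb R}|g(x+iy)|\,dx\le C\int_{\mathbb R}e^{-s\cosh x}\,dx\le C/s.$$

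Thus $E_0$ is analytic in this strip, with $|E_0|^{\pm1}\le e^{C/s}$. On the real axis $|E_0|=1$.

The difference $E-E_0$ contains only frequencies $|k|>d$. The Fourier coefficients of $E_0$ are at most $e^{C/s}e^{-h_1|k|}$, and $d(h_1-h_2)$ is of order $T/\ln T$. So, for some $c>0$,

$$|E-E_0|\le e^{-cT/\ln T}\quad\text{for }|y|\le h_2.$$

In particular, $|E|^{\pm1}\le e^{C/s}$ in this strip, and $|E|=1+o(1)$ on the real axis.

Likewise, $1/E^*-F$ contains only frequencies $k<-4d$, and it is at most $e^{-cT/\ln T}$ for $|y|\le h_3$. Since $E$ has degree at most $3d$, the function $\psi=E^*(1/E^*-F)$ contains only negative frequencies and is $o(1)$ for $|y|\le h$. Consequently $\psi^*$ is analytic in the whole disk $|z|\le e^h$, where $|\psi^*|\le1/2$ by the maximum principle.

The function $F$ has no frequency below $-6d$. The first form of (5) now gives the analyticity in b). The second form gives the bound in b), and also $|B|=1$ on the real axis.

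Since $(g*q)(-\theta)=1-(g*q)(\theta)$, the function $e^{-i\pi/4}E_0$ has real Fourier coefficients. The multipliers are real, so the same holds for $e^{-i\pi/4}E$, $e^{-i\pi/4}F$, and $\psi$. This completes a).

For c), note that if $J$ is finite, $\Pi_J$ is convolution with $K\sum_{k\in J}z^k$. In the definition of $F$ we may replace $[-5d,\infty)$ by $[-5d,T^2]$. By the decay of the Fourier coefficients, this changes $F$ by less than $e^{-4T}$ on the real axis. Both resulting kernels reproduce constants. They are $O(T^2)$ everywhere and $O(T^2e^{-4T})$ outside $[-s,s]$.

Since $\cosh\kappa(\alpha-4s)\ge4T$, we have $E_0=i^q+O(e^{-4T})$ at real points whose distance from $\pi\mathbb Z$ is at least $\alpha-4s$. At distance at least $\alpha-3s$, both $E$ and $1/E^*$ therefore equal $i^q+O(T^2e^{-4T})$. At distance at least $\alpha-2s$, it follows that $F=i^q+O(T^4e^{-4T})$. At these points $\psi=O(\epsilon)$ and $B=(-1)^q+O(\epsilon)$, which proves c). ■

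*Proof of Lemma 2:* The translates of $W*1_{I_0}$ sum to one, and the terms containing $G$ telescope. This gives (2). Since $G(-\theta)=-\overline{G(\theta)}$, we have $H(2\pi/N-\theta)=\overline{H(\theta)}$. So $H_o$ is real.

By translation, it suffices to consider $|\theta|\le\pi/N$. Note that $\chi=1+O(\epsilon)$ for $|\theta|\le\alpha-2s$, and $\chi=O(\epsilon)$ for $\alpha\le|\theta|\le\pi$. Put $A'=A_0+\chi(A-A_0)$. For $|\theta|\le\pi/N$, (7) gives

$$H_0=\frac{1-A'}2+O(\epsilon),\qquad H_{-1}=\frac{1+A'}2+O(\epsilon),$$

and all other $H_j$ are $O(\epsilon)$. For $\alpha\le|\theta|\le\pi/N$ we have $A'=-\operatorname{sgn}\theta+O(\epsilon)$. This proves the stopband bound.

The power response is $(1+|A'|^2)/2+O(\epsilon)$, and

$$A'-B=\chi(A-B)+(1-\chi)(A_0-B).$$

The last term is $O(\epsilon)$. Its first factor is $O(\epsilon)$ for $|\theta|\le\alpha-2s$, and by Lemma 1c) its second factor is $O(\epsilon)$ on the rest of the interval. Since $|B|=1$, the claim follows. ■

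*Proof of Proposition 2:* Here $\eta=e^{-U}$. Let $A$ be the Fourier series of $B$ with all frequencies above $\ell=\lceil(U+sT)/h\rceil$ removed. By Lemma 1b),

$$\|A-B\|_\infty\le e^{C/s}e^{-h\ell}/h=o(\eta).$$

Also $\epsilon=o(\delta)$. Lemma 2 therefore gives (1)–(3). The frequencies of $H$ lie in $[-11d,\ell+4d]$, and (6) gives the stated bounds. ■

*Proof of Lemma 3:* Let $\mathcal W$ be the $L^2$ closure of the functions $pv+\zeta^{D_2}p'$, where $p$ is a scalar polynomial and $p'$ is a column polynomial. Then

$$\zeta\mathcal W\subset\mathcal W,\qquad \zeta^{D_2}H^2\subset\mathcal W\subset\zeta^{-D_1}H^2 .$$

Let $\xi$ be the orthogonal projection of $v$ onto $\zeta\mathcal W$, and put $P=v-\xi$.

Since $P\in\mathcal W$, it has no powers below $-D_1$. Since $P\perp\zeta^{D_2+1}H^2$, it has none above $D_2$. For $k\ge1$ we have $\zeta^kP\in\zeta\mathcal W$, so $\int\zeta^k|P|^2=0$. Hence $|P|$ is constant.

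The function $w\zeta(pv+\zeta^{D_2}p')=\zeta(p+\zeta^{D_2}wp')$ has mean zero. Passing to the limit gives $\int w\xi=0$. Therefore

$$\|\xi\|_2^2=\int v^*\xi=\int(v^*-w)\xi\le\|v^*-w\|_2\,\|\xi\|_2 .$$

If $v$ has real coefficients, conjugating coefficients preserves $v$ and $\zeta\mathcal W$, and so it preserves $P$. ■

*Proof of Lemma 4:* The matrix $Z=b^{\mathsf T}u-u^{\mathsf T}b$ is antisymmetric, and $v^{\mathsf T}Z=u-(uv)b$. Let $Z_\ell$ be its Laurent series with the powers below $-\ell$ removed, and put

$$w=b+v^{\mathsf T}Z_\ell .$$

Then $w$ lies in the stated space. Since $Z_\ell$ is antisymmetric, $wv=bv=1$. Moreover,

$$w-u-(1-uv)b=v^{\mathsf T}(Z_\ell-Z).$$

By Cauchy's estimate, the coefficient of $\zeta^{-k}$ in $Z$ has norm at most $2\Gamma e^{-Yk}$. Summing over $k>\ell$ gives the bound. ■

*Proof of Lemma 5:* We first find an exact left inverse with a large norm, then an approximate one with a small norm, and finally combine them.

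*a) An exact inverse.* Put $f=\zeta^Dv$. By (6), (9), and Cauchy's estimate, $|f'|\le e^T/2$ in $|\zeta|\le e^{Nh/2}$. Choose the entries of $\gamma_0,\gamma_1$ independently and uniformly in $[-\epsilon,\epsilon]$. Put $\gamma(\zeta)=\gamma_0+\gamma_1\zeta$ and $\rho=\epsilon^4$.

The vector $f$ has at least two components. Fix a nonreal $\zeta$. Using the imaginary part of one component and the real parts of two, we get

$$\Pr\{|f(\zeta)-\gamma(\zeta)|\le2\rho\}\le\frac{C\rho^3}{\epsilon^3|\operatorname{Im}\zeta|}.$$

Take a square grid of spacing $\tau=\rho e^{-T}$ whose rows lie at heights $(k+\frac12)\tau$. The sum of these probabilities over the grid points in $|\zeta|\le1+\tau$ is

$$O\big(\rho^3\epsilon^{-3}\tau^{-2}\ln(1/\tau)\big)=O(Te^{-T})<1 .$$

So for some choice of $\gamma$ we have $|f-\gamma|>2\rho$ at all these points. The derivative bound then gives $|f-\gamma|\ge\rho$ in the unit disk. By the maximum principle, also $|f-\gamma|\le2$ there.

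We use Carleson's corona theorem with bounds [14, ch. VIII]. It states that if a column of $n$ functions in $H^\infty$ has norm between $\rho$ and $2$ throughout the disk, where $\rho\le1/2$, then it has a left inverse in $H^\infty$ of norm at most $C_n\rho^{-C_n}$. Multiplying this inverse of $f-\gamma$ by $\zeta^D$ gives a row $b_1\in H^\infty$ with

$$b_1\tilde v=1,\qquad \|b_1\|_\infty\le e^{O(T)}.$$

*b) An approximate inverse.* Let $\beta_0$ equal $1$ for $|\theta|\le2\pi/N$ and $-2/(N-2)$ on the rest of the circle. Put $\beta=W*\beta_0$. The $N$ translates of $\beta$ sum to zero, so

$$\beta=\frac1{\sqrt{N-1}}\sum_{r=1}^{N-1}z^{-r}b_{0,r}(z^N).$$

Here the row $b_0$ is a Laurent polynomial of degree at most $D$, and it is $O(1)$ on the circle.

We have $\beta=1+O(\epsilon)$ for $|\theta|\le\pi/N+\alpha$, and $H_o=O(\epsilon)$ on the rest of the circle. By (8) and (2),

$$b_0v=\sum_j(\beta H_o)(\theta-2\pi j/N)=1+O(\epsilon)\quad\text{for }|\zeta|=1.$$

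The same estimate holds for $b_0\tilde v$.

*c) Combination.* The function $\zeta^{2D}(b_0\tilde v-1)$ is analytic in the unit disk. Put $Y=T/D$. The maximum principle gives

$$|b_0\tilde v-1|\le C\epsilon e^{2T}\le\tfrac12\quad\text{for }e^{-Y}\le|\zeta|\le1.$$

So $u=b_0/(b_0\tilde v)$ is analytic in this annulus and satisfies $u\tilde v=1$. It is $O(1)$ on the outer circle and $O(e^T)$ on the inner one.

Apply Lemma 4 to $\tilde v$, $b_1$, and $u$, with $\Gamma=e^{O(T)}$ and $\ell=CD$ for a large integer $C$. The resulting left inverse $b$ has a pole of order $O(d)$ and satisfies $|b-u|\le1$ on the unit circle. ■

*Proof of Proposition 3:* Take $\tilde v$ and $b$ from Lemma 5. The estimates (9) hold for $\tilde v$ as well. By the maximum principle and (6),

$$|b|\le e^{O(dh)}=e^{O(sT)}\quad\text{on }|\zeta|=e^{-Nh}.$$

Apply Lemma 4 with

$$u=\tilde v^*,\qquad Y=Nh,\qquad \Gamma=e^{O(sT)},\qquad \ell=\Big\lceil\frac{T+CsT}{Nh}\Big\rceil ,$$

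where $C$ is large. On the unit circle, $1-\tilde v^*\tilde v=O(\epsilon)$ and $b=O(1)$. We thus obtain a row $w$ with a pole of order at most $\ell+O(d)$ such that

$$w\tilde v=1,\qquad \|w-\tilde v^*\|_2\le e^{-T-sT}.$$

Lemma 3 gives a real Laurent polynomial $P$ of constant norm, with powers in $[-D,\ell+O(d)]$ and $\|P-\tilde v\|_2\le e^{-T-sT}$.

By (9), removing the powers above $T^2$ changes $\tilde v$ by $O(\epsilon)$ on the circle. The difference between $P$ and this truncation has $O(T^2)$ terms, so its maximum is at most $O(T)$ times its $L^2$ norm. Hence

$$\|P-v\|_\infty=O(Te^{-T-sT})=o(\delta).$$

In particular, the constant $|P|$ equals $1+o(\delta)$.

Substitute $P/|P|$ for $v$ in (8). The resulting prototype is real, and its bank satisfies (2) and (3) with $\eta=0$. It differs from $H_o$ by $o(\delta)$, so Lemma 2 gives (1). Its frequencies lie in $[-ND,\,N\ell+O(d)]$, and by (6),

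$$N\ell=c_\alpha T\ln T+O(T/s).\qquad■$$

*Proof of Theorems 1 and 2:* Proposition 1 gives the lower bound in Theorem 1 and part a) of Theorem 2. The upper bound in Theorem 1 follows from Proposition 2 if $\eta\ge\delta$, and from Proposition 3 if $\eta<\delta$.

Part b) of Theorem 2 follows from Proposition 3 by padding with zero coefficients. If $L_1>L_2$, we first replace each response by its complex conjugate. This preserves (1)–(3) and the PTFB structure with a real prototype, and it interchanges $L_1$ and $L_2$. ■
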